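# Exact Discretization Error for Tikhonov and Optimal Regularization

Claude

*Autonomous unpublished manuscript*

We determine the smallest worst-case error with which a linear inverse problem can be solved from a discretization whose normal equations are accurate up to given tolerances. Under a source condition of order $r<1/2$ this error is exactly the value of a two-dimensional problem, and for $r\ge 1/2$ we give a formula that is asymptotically exact, constant included. Linear spectral filters are always optimal, and we find all the values of $r$ for which Tikhonov regularization attains the optimal constant.

*Keywords:* inverse problems; Tikhonov regularization; perturbed operator; optimal recovery.

*Mathematics Subject Classification:* 65J20, 47A52, 41A65

## 1. Introduction

Consider an ill-posed equation $Af=g$, where $A:\mathcal H\to\mathcal G$ is a bounded operator between Hilbert spaces. A numerical method has access only to a substitute $Bf=h$, where $B:\mathcal H\to\mathcal Z$ and the space $\mathcal Z$ may be unrelated to $\mathcal G$. De Vito, Rosasco and Caponnetto [1] compare the two equations through the conditions

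$$\|h\|\le M,\qquad \|B^*h-A^*g\|\le\delta_1,\qquad \|B^*B-A^*A\|\le\delta_2. \tag{1.1}$$

With $P$ the projection onto the closure of $\operatorname{Im}A$, they assume the source condition

$$Pg=(AA^*)^r w,\qquad \|w\|\le R. \tag{1.2}$$

Their Theorem 3.1 states that the Tikhonov solution $f^\lambda=(B^*B+\lambda)^{-1}B^*h$ satisfies

$$\begin{aligned}
\|Af^\lambda-Pg\|&\le \frac{M\delta_2}{4\lambda}+\frac{\delta_1}{\sqrt\lambda}+R\lambda^r &&(0<r\le1),\\
\|f^\lambda-f^\dagger\|&\le \frac{M\delta_2}{2\lambda^{3/2}}+\frac{\delta_1}{\lambda}+R\lambda^{r-1/2} &&(\tfrac12<r\le\tfrac32),
\end{aligned}\tag{1.3}$$

where $f^\dagger$ is the generalized solution.

In this paper we keep exactly these hypotheses and find the best error that any method can guarantee under them. The exponent of $\delta_2$ given by (1.3) is never optimal, and better orders are already available in related settings [2,3,4,5]. We determine the optimal error itself, including its constant and its joint dependence on $\delta_1$ and $\delta_2$. We treat the residual for every $r>0$ and the reconstruction error for every $r>1/2$. No commutation between $A^*A$ and $B^*B$, and no bound on $\|A\|$, is assumed.

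Section 2 describes the example that motivates the worst-case point of view. Section 3 contains the results, their proofs and the comparison with earlier work. Section 4 applies them to Carleman operators.

## 2. An Optimal Recovery Perspective on Discretization

Integral equations and learning from examples share the following ingredients [1].

- The **feature map** $x\mapsto\gamma_x\in\mathcal H$ is measurable on a finite measure space $(X,\rho_X)$, with $\|\gamma_x\|\le\kappa$.
- The **exact model** is the Carleman operator $A:\mathcal H\to L^2(X,\rho_X)$ given by $(Af)(x)=\langle f,\gamma_x\rangle$.
- The **discrete model** is $(Bf)_i=\langle f,\gamma_{x_i}\rangle$, with values in $\mathbb R^n$ under a weighted Euclidean norm.
- The **discrete datum** $h$ is the vector of observed outputs.

In learning theory $g$ is the regression function and the squared residual is the excess risk. The measure $\rho_X$ is unknown, and hence so is $A$. The tolerances in (1.1) can account at once for sampling, quadrature and corrupted observations.

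If the origin of the perturbation is not specified, a method must perform well for every pair $(A,g)$ compatible with $(B,h)$. This is a problem of optimal recovery. The classical theory [6,7] does not apply to it directly, because the observation map, the source set and even the norm defining the residual depend on the unknown operator.

## 3. Exact error estimates

We first define the optimal error. We then state the two theorems and prove them through a series of propositions.

### 3.1. *General Setting*

All Hilbert spaces are real and separable, and $\mathcal H$ is infinite dimensional. Finite-dimensional examples are extended by zero. Fix $r,R,M>0$, and let $\delta=(\delta_1,\delta_2)$ with $\delta_1,\delta_2>0$. A problem $(A,g,B,h)$ is *admissible* if (1.1) and (1.2) hold. We write

$$T=A^*A,\qquad S=B^*B,\qquad \phi=A^*g,\qquad \psi=B^*h .$$

Let $a=\frac12$ for the residual and $a=0$ for the reconstruction error, and set

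$$\nu=r-\tfrac12,\qquad p=a+\nu,\qquad \theta=\frac{p}{\nu+1}.$$

We always assume $p>0$, so that $0<\theta<1$. By polar decomposition, $\phi=T^{\nu+1}v$ with $\|v\|\le R$, and both errors take the form

$$\operatorname{err}(f)=\|T^af-T^pv\| .$$

If $r\ge\frac12$, we take $v\perp\ker T$ and have $f^\dagger=T^\nu v$. A problem can also be specified by $(T,v,S,\psi)$, where $T,S\ge0$ and $\psi=S^{1/2}h$, on setting $A=T^{1/2}$, $g=T^rv$ and $B=S^{1/2}$.

A *method* is any map $\mathcal M:(B,h)\mapsto f\in\mathcal H$. It may depend on $a,r,R,M$ and $\delta$. A *spectral filter* is a method of the form $q(S)\psi$, with $q$ Borel and bounded on bounded sets. With suprema over all admissible problems, define

$$E(\delta)=\inf_{\mathcal M}\sup\operatorname{err}(\mathcal M(B,h)),\qquad E_{\rm Tik}(\delta)=\inf_{\lambda>0}\sup\operatorname{err}(f^\lambda).$$

Unless stated otherwise, asymptotic notation refers to $\delta_1+\delta_2\to0$. It is uniform in $\delta_1/\delta_2$ and in the admissible problem.

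### 3.2. *Error Estimates*

For $r<\frac12$, so that $a=\frac12$, let

$$\omega(\delta)=\max\left\{\frac{\delta_2\phi_1+x\phi_2}{\sqrt{x(xs-\delta_2^2)}}\ :\ |\phi_2|\le\delta_1,\ \left\|\begin{pmatrix}x&-\delta_2\\-\delta_2&s\end{pmatrix}^{-r-\frac12}\begin{pmatrix}\phi_1\\ \phi_2\end{pmatrix}\right\|\le R\right\}, \tag{3.1}$$

where $x,s>0$, $xs>\delta_2^2$ and $\phi_1,\phi_2\in\mathbb R$. For $r\ge\frac12$, let

$$\omega(\delta)=\max_{\substack{R_1,R_2\ge0\\ R_1^2+R_2^2=R^2}}R_1^{1-\theta}\Delta(R_2)^\theta,\qquad \Delta(\rho)=\delta_1+\delta_2M^{1-\frac1{2r}}\rho^{\frac1{2r}} . \tag{3.2}$$

In the second case, $(R_1,R_2)$ will denote a maximizer, and we put $\Delta_*=\Delta(R_2)$ and $\tau=(\Delta_*/R_1)^{1/(\nu+1)}$.

**Theorem 3.1.**

(i) *For every $\delta$, the value $E(\delta)$ is unchanged if the infimum is restricted to spectral filters.*

(ii) *If $r<\frac12$, then $E(\delta)\le\omega(\delta)$ for every $\delta$, and*

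$$E(\delta)=\omega(\delta)\qquad\text{whenever}\qquad R\Big(\frac{2r\,\delta_2}{1-2r}\Big)^r\le M .$$

(iii) *If $r\ge\frac12$, then $E(\delta)=(1+o(1))\,\omega(\delta)$. For $r>\frac12$ this accuracy is attained by*

$$f=\Big(S^{2r+1}+\frac{1-\theta}{\theta}\,\tau^{2r+1}\Big)^{-1}S^{2r}\psi . \tag{3.3}$$

*For $r=\frac12$, the Tikhonov solution satisfies $\operatorname{err}(f^\tau)\le\omega(\delta)$ for every $\delta$.*

**Theorem 3.2.**

(i) *Let $p\le1$ and $\lambda>\delta_2$. For every admissible problem,*

$$\operatorname{err}(f^\lambda)\le R\lambda^p+\frac{\lambda^a(\delta_1+N\delta_2)}{\lambda-\delta_2},\qquad N=\begin{cases}R\lambda^{\nu},&r\le\frac12,\\ 2M^{1-\frac1{2r}}R^{\frac1{2r}},&r>\frac12.\end{cases} \tag{3.4}$$

*Moreover, $E_{\rm Tik}(\delta)\asymp E(\delta)$.*

(ii) *We have $E_{\rm Tik}(\delta)/E(\delta)\to1$ for the residual if $\frac12\le r<1$, and for the reconstruction error if $\frac12<r\le\frac{\sqrt5}2$. One may take $\lambda=\frac{1-\theta}\theta\tau$. In every other case, $\liminf E_{\rm Tik}(\delta)/E(\delta)>1$ along each ray on which $\delta_1/\delta_2$ is constant.*

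In particular, as the proofs show,

$$E(\delta)\asymp\delta_1^\theta+\delta_2^{\,r}\quad(r<\tfrac12),\qquad E(\delta)\asymp(\delta_1+\delta_2)^\theta\quad(r\ge\tfrac12). \tag{3.5}$$

Optimizing (1.3) gives only $\delta_1^\theta+\delta_2^{p/(r+1)}$. The lower bounds in Theorem 3.1 (ii) and (iii) use operators of rank two, so they persist if $\mathcal Z$ must be finite dimensional.

The closest earlier results are of three kinds. First, order estimates for the reconstruction error with perturbed normal equations appear in [2,3], and related estimates for learning appear in [4,5]. We do not claim the upper orders in (3.5) as new.

Second, for an exactly known operator, the optimality of linear methods, the constant $R^{1-\theta}\delta_1^\theta$ and filters of the type (3.3) are classical [6,8,9]. Our criterion (3.14) below comes from that theory. The threshold $\nu=(\sqrt5-1)/2$ is the one Vainikko found for Lavrentiev's method [8].

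Third, Tanana and coauthors [10,11] study optimal methods for first-kind equations with an approximately given operator, and [11] obtains an exact error estimate for a Lavrentiev-type method. We have not consulted the full texts of [10,11]. To our knowledge, they do not cover the residual or the model (1.1).

We begin with a description of $E(\delta)$ that involves no methods. For an admissible problem, let $\mathcal K$ be the closed span of $\psi,S\psi,S^2\psi,\dots$, and put $\operatorname{err}(\mathcal K)=\inf_{f\in\mathcal K}\operatorname{err}(f)$. The reflection used below is borrowed from the complexity theory of Krylov methods [12].

**Proposition 3.1.** *Let $D=\sup\operatorname{err}(\mathcal K)$, over all admissible problems. Then $E(\delta)=D$, and Theorem 3.1 (i) holds.*

**Proof.** Let $Q$ be the projection onto $\mathcal K$ and let $J=2Q-I$. Since $JS=SJ$ and $J\psi=\psi$, the problem $(AJ,g,B,h)$ is admissible too. It has the same data, and the error of $f$ for it is $\operatorname{err}(Jf)$. By convexity, $\max\{\operatorname{err}(f),\operatorname{err}(Jf)\}\ge\operatorname{err}(Qf)$. Hence $E(\delta)\ge D$.

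For the converse assume $D<\infty$. Let $\mathcal F$ consist of the admissible problems for which $S$ has finite spectrum. For these, $q(S)\psi$ makes sense for any function $q$ with $q(0)=0$. Such vectors fill $\mathcal K$, because $\psi\perp\ker S$.

Take finitely many problems in $\mathcal F$, with squared errors $\ell_i(q)$. For probability weights $\pi_i$, the direct sum

$$\Big(\bigoplus T_i,\ \bigoplus\sqrt{\pi_i}\,v_i,\ \bigoplus S_i,\ \bigoplus\sqrt{\pi_i}\,\psi_i\Big)$$

belongs to $\mathcal F$. Therefore $\inf_q\sum_i\pi_i\ell_i(q)\le D^2$. It follows that, for each $\epsilon>0$, some $q$ satisfies $\ell_i(q)\le D^2+\epsilon$ for all $i$. Otherwise we could separate the convex set of vectors dominating some $(\ell_i(q))_i$ from $\{y:\max_i y_i<D^2+\epsilon\}$, and obtain weights contradicting the last inequality.

For the scalar problem $T=S=t$, $v=0$, $\psi=\min\{\delta_1,M\sqrt t\}$, the condition $\ell(q)\le D^2+1$ reads $|q(t)|\le b(t)$ with $b(t)<\infty$. Add these problems to any given finite family, one for each positive eigenvalue involved, and set $q=0$ elsewhere. This shows that the closed sets $\{q:\ell(q)\le D^2+\epsilon\}$ have the finite intersection property in the compact space $\prod_{t>0}[-b(t),b(t)]$. Thus a single $q$ has error at most $D$ on all of $\mathcal F$.

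Finally, let $t_\epsilon=\epsilon\lceil t/\epsilon\rceil$, define $S_\epsilon$ accordingly, and let $c=\delta_2/(\delta_2+\epsilon)$. For any admissible problem we have $S\le S_\epsilon\le S+\epsilon$, so $(cT,v,cS_\epsilon,c^{\nu+1}\psi)\in\mathcal F$. The step filter $t\mapsto c\,q(ct_\epsilon)$ therefore has error at most $c^{-p}D$ on the original problem. Let $\epsilon\to0$. □

**The case $r<\frac12$.** Divide $A,B$ by $\sqrt{\delta_2}$, and divide $g,h,M$ by $R\delta_2^r$. This divides $E$ and $\omega$ by $R\delta_2^r$. We may thus assume $R=\delta_2=1$, with $\delta_1$ replaced by $\eta=\delta_1/(R\delta_2^{r+1/2})$.

We parametrize (3.1) by $\alpha,\beta>0$ and $g_0=(g_1,g_2)$, setting

$$A_0=\begin{pmatrix}\alpha&-1/\alpha\\0&\beta\end{pmatrix},\qquad T_0=A_0^*A_0=\begin{pmatrix}x&-1\\-1&s\end{pmatrix},\qquad \begin{pmatrix}\phi_1\\ \phi_2\end{pmatrix}=A_0^*g_0 .$$

Thus $x=\alpha^2$, $s=\beta^2+1/x$, $\phi_1=\alpha g_1$ and $\phi_2=\beta g_2-g_1/\alpha$. Problem (3.1) is to maximize $g_2$ subject to $|\phi_2|\le\eta$ and $\Phi:=\|(A_0A_0^*)^{-r}g_0\|^2\le1$.

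**Proposition 3.2.** *The maximum is attained, $\omega\ge\frac12$ and $\omega>\eta^\theta$. As $\eta\to0$, the values of $\omega$ and $x$ at a maximizer stay bounded, and $g_1$ stays bounded away from zero.*

**Proof.** The point $x=s=2$, $\phi_1=\sqrt{3/2}$, $\phi_2=0$ is feasible and has value $\frac12$.

Put $f=A_0^{-1}g_0$. Then $g_2=\beta f_2$, $\phi_2=sf_2-f_1$ and $\Phi=\langle T_0^{1-2r}f,f\rangle$. The off-diagonal entry of $T_0^{1-2r}$ is negative. For $f_1,f_2\ge0$, Jensen's inequality therefore gives $\Phi\le x^{1-2r}f_1^2+s^{1-2r}f_2^2$. For large $x$, the choice

$$f_1=x^{r-1},\qquad s^{r+1/2}=\eta+x^{r-1},\qquad f_2=s^{r-1/2}\sqrt{1-1/x}$$

is feasible, and it gives $g_2^2=(\eta+x^{r-1})^{2\theta}-O(1/x)>\eta^{2\theta}$.

At any feasible point, the Cauchy–Schwarz and Jensen inequalities give $f_i^2\le((T_0^{-1})_{ii})^{1-2r}$. Hence

$$g_2\le\beta^{2r},\qquad \frac s\beta\,g_2\le\eta+\Big(\frac s{x\beta^2}\Big)^{\frac12-r}\le\eta+\Big(\frac s\beta\Big)^{1-2r}. \tag{3.6}$$

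Where $g_2\ge\frac14$, this bounds $\beta$ from below and $s/\beta$ from above. Since $\beta^2\le s$ and $1/x\le s$, it also bounds $\beta$, $s$ and $1/x$ from above. If $x\to\infty$ along a maximizing sequence, then $\beta g_2\le\eta+o(1)$. Together with $g_2\le\beta^{2r}$, this gives $\omega\le\eta^\theta$, a contradiction. A maximizer thus exists by compactness.

These bounds are uniform for $\eta\le1$. For small $\eta$, the middle inequality in (3.6) also bounds $x$, and $g_1=\alpha(\beta\omega-\phi_2)$ is bounded below. □

Fix a maximizer. We write $\int$ for integration over $z>0$ against $\pi^{-1}\sin(2\pi r)z^{-2r}dz$, so that

$$\int\frac1{t+z}=t^{-2r},\qquad \int\frac t{(t+z)^2}=2r\,t^{-2r},\qquad \int\frac z{(t+z)^2}=(1-2r)\,t^{-2r}. \tag{3.7}$$

Let $H(z)=(A_0A_0^*+z)^{-1}g_0$ and $y(z)=A_0^*H(z)$. Then $H_1=y_1/\alpha$, $H_2=(y_2+y_1/x)/\beta$, and

$$(x+z)y_1-y_2=\phi_1,\qquad (s+z)y_2-y_1=\phi_2. \tag{3.8}$$

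These functions are $O(1/(1+z))$, so all the integrals below converge. Put

$$b=\int y_1^2,\qquad c=\int y_1y_2,\qquad d=\int y_2^2,\qquad \mu_i=\int y_i .$$

**Proposition 3.3.** *At the maximizer, $\Phi=1$, $\phi_2=\eta$, and $\phi_1,y_1,y_2$ are positive. Moreover,*

$$\int zy_1^2=2c,\qquad \int zy_1y_2=d-sc,\qquad d=b+\eta\mu_1,\qquad \frac{\mu_2}{\mu_1}<\frac cb, \tag{3.9}$$

*and $0<g_1\le(2r/(1-2r))^r$.*

**Proof.** Use $(\alpha,\beta,\phi_2,g_2)$ as coordinates, with $g_1=\alpha(\beta g_2-\phi_2)$. No feasible point with $g_2=\omega$ has $\Phi<1$, since $g_2$ could then be increased. Thus $\Phi=1$, and our point minimizes $\Phi$ over $\alpha,\beta>0$ and $|\phi_2|\le\eta$ with $g_2$ fixed.

By (3.7), $\Phi=\int\langle H,g_0\rangle$. Its derivative along a variation is $2\int(\langle H,\dot g_0\rangle-\langle y,\dot A_0^*H\rangle)$. This gives

$$\partial_\alpha\Phi=\frac2{\alpha^3}(\phi_1\mu_1-xb-c),\qquad \partial_\beta\Phi=\frac2\beta\Big(\phi_2\mu_1-d+\frac{\phi_1\mu_1-c}x\Big),\qquad \partial_{\phi_2}\Phi=-2\mu_1 .$$

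The first two derivatives vanish, so $\phi_1\mu_1=xb+c$ and $d=b+\phi_2\mu_1$.

Integrating the first equation of (3.8) against $y_1$ now gives $\int zy_1^2=2c$. Since $g_0\ne0$, (3.8) shows that $y_1\not\equiv0$. Hence $c>0$ and $\phi_1\mu_1>0$. Minimality in $\phi_2$ forces $\phi_2=\eta\operatorname{sgn}\mu_1$. So $\phi_1,\phi_2,\mu_1$ have the same sign, which is positive because $\phi_2+\phi_1/x=\beta\omega$. The matrix $(T_0+z)^{-1}$ has positive entries, so $y_1,y_2>0$.

Integrating the second equation of (3.8) against $y_1$ gives $\int zy_1y_2=d-sc$. Integrating the first against $y_2$ then gives $\phi_1\mu_2=(x-s)c$. Therefore $\mu_2/\mu_1=(x-s)c/(xb+c)<c/b$.

Finally, $y_1\ge\phi_1/(x+z)$, so (3.7) gives $2c\ge(1-2r)g_1^2x^{1-2r}$. On the other hand, (3.7) and $\Phi=1$ give $2c\le b+d=2r$ and $2c=x\int zH_1^2\le(1-2r)x$. Hence

$$g_1^2\le x^{2r-1}\min\Big\{x,\frac{2r}{1-2r}\Big\}\le\Big(\frac{2r}{1-2r}\Big)^{2r}.\qquad\square$$

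The next proposition is the central step. It turns these first-order conditions into an inequality valid at every point of the spectrum. Let $V=\operatorname{span}\{y_1,y_2\}$, which has dimension two by the last relation in (3.9), and let $\chi=y_2+sy_1$. For $\xi,\zeta\in V$ and $t\ge0$, define

$$[\xi,\zeta]=\int\xi\zeta+\frac\eta{\mu_1}\int\xi\int\zeta,\qquad W(t,\xi)=\int\big((\chi-t\xi)^2-2z\chi\xi+tz\xi^2\big)+[\xi,\xi].$$

Expanding the square shows that

$$\int(t+z)(\chi-t\xi)^2+t[\xi,\xi]=\int z\chi^2+tW(t,\xi). \tag{3.10}$$

The quadratic part of $W(t,\cdot)$ is positive definite. Its minimizer $\xi_t\in V$ is therefore unique and continuous in $t$.

**Proposition 3.4.** *The function $W_*(t)=W(t,\xi_t)$ is nonpositive on $[0,\infty)$. Moreover, $\xi_s=y_1$ and $W_*(s)=0$.*

**Proof.** The second equation of (3.8) says that $\int(s+z)y_2\xi=[y_1,\xi]$ for all $\xi\in V$. This is the first-order condition for $\xi_s=y_1$. Put $k=[y_1,y_2]$. Using (3.9), we obtain

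$$[y_1,y_1]=d,\qquad \int zy_2^2=k-sd,\qquad \int z\chi y_1=d+sc,\qquad \int z\chi^2=k+sd=[y_1,\chi]. \tag{3.11}$$

It follows that $W(s,y_1)=0$ and $\partial_tW(s,y_1)=-2c+\int zy_1^2=0$. Hence $W_*(s)=W_*'(s)=0$.

By Cramer's rule, $W_*$ is a polynomial divided by the determinant of the quadratic part of $W(t,\cdot)$. That determinant has degree four and is positive on $[0,\infty)$. By (3.10),

$$-\frac1t\int z\chi^2\le W_*(t)\le W(t,\chi/t)=-\frac1t\int z\chi^2+\frac{[\chi,\chi]}{t^2}.$$

The numerator is thus a cubic with negative leading coefficient. It equals $(t-s)^2$ times a decreasing affine function, so it suffices to prove $W_*(0)\le0$.

The Cauchy–Schwarz inequality with weight $z$ gives $(d-sc)^2\le2c(k-sd)$, whence $d^2\le2ck$. By (3.9) and $c^2\le bd$,

$$[y_2,y_2]=d+(d-b)(\mu_2/\mu_1)^2\le d^2/b .$$

Let $\rho=kb/d^2>0$ and

$$\zeta=\frac{y_1-\rho y_2}{1+s\rho}=y_1-\frac\rho{1+s\rho}\,\chi .$$

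The first expression gives

$$[\zeta,\zeta]\le d-2\rho k+\frac{\rho^2d^2}b=d-\frac{k^2b}{d^2}\le\frac{c^2}b,$$

because $c^2/b+k^2b/d^2\ge2ck/d\ge d$. The second expression and (3.11) give $\int z\chi\zeta=[y_1,\zeta]+sc$. Since $W(0,y_1)=s^2b$, we have

$$W(0,y_1+\epsilon\zeta)=s^2b-2\epsilon sc+\epsilon^2[\zeta,\zeta]\le(sb-\epsilon c)^2/b .$$

Take $\epsilon=sb/c$. □

**Proposition 3.5.** *If $r<\frac12$, every admissible problem satisfies $\operatorname{err}(\mathcal K)\le\omega$.*

**Proof.** We may assume $g=Pg$ and $\operatorname{err}(\mathcal K)>0$. Let $Q$ project onto $\mathcal K$ and let $Q'=I-Q$. Since $QSQ'=0$ and $Q'\psi=0$,

$$\|QTQ'\|\le1,\qquad\|Q'A^*g\|\le\eta .$$

Also $\operatorname{err}(\mathcal K)=\operatorname{dist}(g,A\mathcal K)=\langle u,g\rangle$ for a unit vector $u$ with $QA^*u=0$.

Let $Y=AQ'A^*$, and let $\sigma$ be its spectral probability measure at $u$. Define $\xi_Y(z)$ by applying the function $t\mapsto\xi_t(z)$ to $Y$, and set

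$$U(z)=\xi_Y(z)u,\qquad \bar U=\int U,\qquad \tilde H(z)=\beta^{-1}\big(\chi(z)u-YU(z)\big).$$

We have $\beta^2\|QA^*\tilde H\|^2=\|QTQ'A^*U\|^2\le\langle YU,U\rangle$. Since $AA^*=AQA^*+Y$,

$$\begin{aligned}2\langle\tilde H,g\rangle&\le\langle(AA^*+z)^{-1}g,g\rangle+\langle(AA^*+z)\tilde H,\tilde H\rangle\\
&\le\langle(AA^*+z)^{-1}g,g\rangle+\langle(Y+z)\tilde H,\tilde H\rangle+\beta^{-2}\langle YU,U\rangle .\end{aligned}$$

The integral of the first term on the right is at most $1$, by (1.2) and (3.7). In addition,

$$\frac2\beta\langle Y\bar U,g\rangle\le\frac{2\eta}\beta\|Q'A^*\bar U\|\le\eta\mu_1+\frac{\eta}{\mu_1\beta^2}\langle Y\bar U,\bar U\rangle .$$

Integrate the former inequality in $z$ and add the latter. By (3.10) and Proposition 3.4,

$$\begin{aligned}\frac2\beta\Big(\int\chi\Big)\langle u,g\rangle&\le1+\eta\mu_1+\frac1{\beta^2}\Big(\int z\chi^2+\int_{[0,\infty)} tW_*(t)\,d\sigma(t)\Big)\\ &\le1+\eta\mu_1+\frac1{\beta^2}\int z\chi^2 .\end{aligned}$$

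To evaluate the last expression, apply the same computation to $(A_0,g_0)$, with $Q$ the projection onto the first axis and $u=(0,1)$. Then $Y$ has spectrum $\{0,s\}$, $\tilde H=H$, $Q'A_0^*U=(0,\beta y_1)$, $\Phi=1$ and $\phi_2=\eta$. Every inequality is therefore an equality, and the last expression equals $\frac2\beta(\int\chi)\,\omega$. Since $\chi>0$, we conclude that $\langle u,g\rangle\le\omega$. □

Propositions 3.1 and 3.5 give $E\le\omega$. Conversely, take $(A_0,g_0)$ with $B=\operatorname{diag}(\sqrt x,\sqrt s)$ and $h=(g_1,0)$. By Proposition 3.3, this problem is admissible under the condition in Theorem 3.1 (ii). Its space $\mathcal K$ is the first axis, and $\operatorname{err}(\mathcal K)=g_2=\omega$. This proves Theorem 3.1 (ii).

**The case $r\ge\frac12$.** We return to the original normalization. From (3.2), $\omega\asymp(\delta_1+\delta_2)^\theta$. Since $R_1\le R$ and $\Delta_*=O(\delta_1+\delta_2)$, it follows that

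$$R_1\asymp1,\qquad \Delta_*\asymp\delta_1+\delta_2\asymp\tau^{\nu+1},\qquad \omega=R_1\tau^p=\Delta_*\tau^{a-1}.$$

The function $\rho\mapsto\Delta(\sqrt\rho)^2$ is concave and has infinite derivative at $0$, so $R_2>0$. We also have

$$(1-\theta)\frac{R^2-\rho}{R_1^2}+\theta\,\frac{\Delta(\sqrt\rho)^2}{\Delta_*^2}\le1,\qquad 0\le\rho\le R^2. \tag{3.12}$$

Indeed, the left side is concave and equals $1$ at $\rho=R_2^2$, where its derivative vanishes by maximality. We shall use (3.12) together with the elementary bound

$$\|F_1w_1+F_2w_2\|^2\le\|F_1^2+F_2^2\|\,(\|w_1\|^2+\|w_2\|^2) \tag{3.13}$$

for self-adjoint operators $F_1,F_2$. Finally, put $\ell=(M/R_2)^{1/r}\ge(M/R)^{1/r}$, so that $\Delta_*=\delta_1+\delta_2R_2\ell^\nu$.

**Proposition 3.6.** *If $r\ge\frac12$, then $E(\delta)\ge(1-o(1))\,\omega(\delta)$.*

**Proof.** Let $\varphi=\arcsin(\delta_2/\ell)$. On $\mathbb R^2$, let $T$ have eigenvalue $\tau$ at $u_1=(\sin\varphi,\cos\varphi)$ and eigenvalue $\ell$ at $u_2=(\cos\varphi,-\sin\varphi)$. Put

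$$v=c\,\Big(\frac{R_1}{\cos\varphi}\,u_1+R_2u_2\Big),$$

where $c=1-o(1)$ is chosen so that $\|v\|\le R$ and $\|T^rv\|\le M$. Then $\phi_2=c(\Delta_*-\delta_2R_2\ell^\nu)=c\delta_1$.

Let $S$ be the diagonal part of $T$ and let $\psi=(\phi_1,0)$. The problem is admissible, since $|T_{12}|\le\delta_2$ and $|\phi_1|\le\sqrt{T_{11}}\,\|T^rv\|$. The space $\mathcal K$ lies in the first axis and $T\ge\tau$. Hence

$$\operatorname{err}(\mathcal K)\ge\tau^a|f^\dagger_2|=c\,\tau^a\big(R_1\tau^\nu-\delta_2R_2\ell^{\nu-1}\big)\ge c\,(1-\tau/\ell)\,\omega .$$

Apply Proposition 3.1. □

**Proposition 3.7.** *If $r=\frac12$, then $\operatorname{err}(f^\tau)\le\omega(\delta)$.*

**Proof.** The definition of $\tau$ and stationarity in (3.2) give $\delta_1+\delta_2R_2=\tau R_1$ and $\delta_2R_1=\tau R_2$. Hence $k:=\tau^2-\delta_2^2=\tau\delta_1/R_1>0$, and $\delta_1^2/k=R_1^2-R_2^2$.

The spectrum of $C=S+\tau-T$ lies in $[\tau-\delta_2,\tau+\delta_2]$, so $kC^{-1}+C\le2\tau$. With $f=f^\tau$ and $\varepsilon=\psi-\phi$, we have $T(f-v)=\varepsilon-Cf$. Using $\langle w_1,w_2\rangle\le\frac14\|w_1+w_2\|^2$ and (3.13),

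$$\begin{aligned}\operatorname{err}(f)^2&=\langle C^{-1/2}\varepsilon-C^{1/2}f,\ C^{1/2}(f-v)\rangle\le\tfrac14\|C^{-1/2}\varepsilon-C^{1/2}v\|^2\\&\le\tfrac\tau2\,(\delta_1^2/k+R^2)=\tau R_1^2=\omega^2.\qquad\square\end{aligned}$$

**Proposition 3.8.** *Let $r>\frac12$ and let $q$ be continuous on $[0,\infty)$. Put $F(t)=t^p(1-tq(t))$ and $G(t)=t^aq(t)$. Suppose that $F(t)\to0$ as $t\to\infty$ and that*

$$\frac{F^2}{1-\theta}+\frac{G^2}\theta\le1. \tag{3.14}$$

*Then $f=\tau^{-1}q(S/\tau)\psi$ satisfies $\operatorname{err}(f)\le(1+o(1))\,\omega(\delta)$.*

**Proof.** We first bound $\varepsilon=\psi-Sf^\dagger$. From $\|T^rv\|^2=\langle\phi,f^\dagger\rangle\le M\|S^{1/2}f^\dagger\|+\delta_1\|f^\dagger\|$ we get

$$\|T^rv\|^2\le M^2+\delta_2\|f^\dagger\|^2+2\delta_1\|f^\dagger\| .$$

The interpolation inequality $\|T^\nu v\|\le\|T^rv\|^{1-1/(2r)}\|v\|^{1/(2r)}$ then shows that $\|f^\dagger\|=O(1)$ and $\|T^rv\|\le M+o(1)$.

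Split $v=v_1+v_2$ according to the spectral sets $[0,\sqrt\tau]$ and $(\sqrt\tau,\infty)$ of $T$. Then $\|T^\nu v_1\|=o(1)$, and interpolation applied to $v_2$ gives

$$\|\varepsilon\|\le\delta_1+\delta_2\|f^\dagger\|\le\Delta(\|v_2\|)+o(\Delta_*). \tag{3.15}$$

Next we transfer the source condition to $S$. For $0\le C_1,C_2\le I$ one has $\|C_1^\nu-C_2^\nu\|\le c_\nu\|C_1-C_2\|^{\min\{\nu,1\}}$. This follows from operator monotonicity if $\nu\le1$ and from the binomial series if $\nu>1$. Apply it to $(I+T)^{-1},(I+S)^{-1}$ and to $T(I+T)^{-1},S(I+S)^{-1}$. Since $\|(I+T)^\nu v\|=O(1)$, the vector $v'=(I+S)^{-\nu}(I+T)^\nu v$ satisfies

$$\|v-v'\|+\|f^\dagger-S^\nu v'\|=O(\delta_2^{\min\{\nu,1\}})=o(\tau^\nu).$$

Write $\hat S=S/\tau$. Then

$$f-f^\dagger=\tau^{-1}q(\hat S)\varepsilon-(I-\hat Sq(\hat S))f^\dagger .$$

The functions $q$ and $t^j(1-tq(t))$, for real $0\le j\le p$, are bounded. Hence $\|f-f^\dagger\|=O(\tau^\nu)$ and

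$$S^a(f-f^\dagger)=\tau^{a-1}G(\hat S)\varepsilon-\tau^pF(\hat S)v+o(\omega).$$

For $a=\frac12$, the norms of $T^a(f-f^\dagger)$ and $S^a(f-f^\dagger)$ differ by at most $\sqrt{\delta_2}\,\|f-f^\dagger\|=o(\omega)$.

The resolvent identity gives $\|(I+\hat S)^{-1}v_2\|\le R(\sqrt\tau+\delta_2/\tau)=o(1)$. For each $\epsilon>0$ we have $|F(t)|\le\epsilon+c_\epsilon/(1+t)$, so $F(\hat S)v_2=o(1)$. Now (3.13), (3.14) and (3.15) yield

$$\frac{\operatorname{err}(f)^2}{\omega^2}\le(1-\theta)\frac{\|v_1\|^2}{R_1^2}+\theta\,\frac{\Delta(\|v_2\|)^2}{\Delta_*^2}+o(1).$$

By (3.12), the right side is at most $1+o(1)$. □

The method (3.3) corresponds to $q(t)=\theta t^{2r}/(\theta t^{2r+1}+1-\theta)$. Here $F$ vanishes at infinity, and the left side of (3.14) equals $t^{\theta(2r+1)}/(\theta t^{2r+1}+1-\theta)\le1$. Propositions 3.6–3.8 thus complete the proof of Theorem 3.1.

**Proof of Theorem 3.2.** (i) The vector $f=f^\lambda$ solves $(T+\lambda)f=T^{\nu+1}v+\varepsilon$ with $\|\varepsilon\|\le\delta_1+\delta_2\|f\|$. By the spectral theorem, $\operatorname{err}(f)\le R\lambda^p+\lambda^{a-1}\|\varepsilon\|$. So (3.4) follows once we show that $\|f\|\le N+\|\varepsilon\|/\lambda$.

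For $r\le\frac12$ this is immediate from the equation. For $r>\frac12$, note that $\|T^{1/2}f\|^2\le\langle(S+\lambda)f,f\rangle\le M^2$. Split the spectrum of $T$ at $t_0=(M/R)^{1/r}$. The upper part of $f$ has norm at most $M/\sqrt{t_0}=N/2$. The lower part has norm at most $Rt_0^\nu+\|\varepsilon\|/\lambda=N/2+\|\varepsilon\|/\lambda$.

Now choose $\lambda=2\delta_2+\delta_1^{1/(\nu+1)}$ if $r\le\frac12$, and $\lambda=(\delta_1+\delta_2)^{1/(\nu+1)}$ otherwise. Then (3.4) has the order stated in (3.5). Theorem 3.1 and Proposition 3.2 give the matching lower bounds.

(ii) *Sufficiency.* The case $r=\frac12$ is Proposition 3.7. Otherwise apply Proposition 3.8 with $q(t)=\theta/(\theta t+1-\theta)$. Since $p<1$, $F$ vanishes at infinity. For $a=\frac12$, condition (3.14) reads

$$(2r+1)t^{2r}+2r(2r-1)t\le4r^2t^2+1,$$

which follows from $t^{2r}\le rt^2+1-r$ and $2t\le t^2+1$. For $a=0$ it reads

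$$(p+1)t^{2p}\le p^2t^2+2pt+(1-p-p^2).$$

This is the weighted arithmetic–geometric mean inequality when $p+p^2\le1$, that is, when $r\le\sqrt5/2$.

*Necessity.* Suppose that, along a sequence $\delta\to0$ on a ray, some parameters $\lambda$ give worst-case error $(1+o(1))\,\omega$.

First let $r<\frac12$ and normalize as before. Then $\eta\to0$ and the normalized $M$ tends to infinity. On the extremal problem,

$$\operatorname{err}(f^\lambda)^2=\omega^2+\Big(\frac{g_1\lambda}{x+\lambda}\Big)^2 .$$

By Proposition 3.2, the normalized $\lambda$ tends to zero. For fixed $0<\epsilon<1$, the scalar problem $T=v=\psi=1$, $S=\epsilon$ is eventually admissible, and its error tends to $1/\epsilon-1$. For small $\epsilon$ this contradicts the boundedness of $\omega$.

Now let $r>\frac12$. On the ray, $R_1$, $R_2$ and $\ell$ are constant. Write $\lambda=\mu\tau$ and pass to a subsequence with $\mu\to\mu_0\in[0,\infty]$. Fix a positive definite diagonal $2\times2$ matrix $C$ and unit vectors $u_0,v_0\in\mathbb R^2$. On $\mathbb Re_0\oplus\mathbb R^2$, set

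$$T=\ell\oplus\tau C,\qquad v=c(R_2e_0+R_1v_0),$$
$$S=T-\delta_2(e_0\otimes u_0+u_0\otimes e_0),\qquad \psi=\phi+c\delta_1u_0 .$$

Since $\delta_2=o(\tau)$, the matrix $S$ is bounded below by a positive multiple of $\tau$. Also

$$\varepsilon:=\psi-Sf^\dagger=c\Delta_*u_0+O(\delta_2\tau^\nu)e_0 .$$

Thus $\|S^{-1/2}\psi\|\le\|S^{1/2}f^\dagger\|+\|S^{-1/2}\varepsilon\|\le c(M+o(1))$, and the problem is admissible for some $c=1-o(1)$.

We have $(S+\lambda)(f^\lambda-f^\dagger)=\varepsilon-\lambda f^\dagger$ and $\|T^a(T+\lambda)^{-1}(S-T)T^{-a}\|=O(\delta_2/\tau)$. Therefore $\operatorname{err}(f^\lambda)/\omega$ is $1+o(1)$ times the norm of

$$\frac{T^a(T+\lambda)^{-1}(\varepsilon-\lambda f^\dagger)}{c\,\omega}=(C+\mu)^{-1}(C^au_0-\mu C^pv_0)-\Big(\frac{\lambda\ell^pR_2}{(\ell+\lambda)\omega}+o(1)\Big)e_0. \tag{3.16}$$

Put $F(t)=\mu_0t^p/(t+\mu_0)$ and $G(t)=t^a/(t+\mu_0)$, interpreted as limits if $\mu_0=\infty$. Taking $C=tI$ and $v_0=-u_0$ gives $F(t)+G(t)\le1$ for all $t>0$. This excludes $\mu_0=0$ and $\mu_0=\infty$. Equality holds at $t=1$, and differentiating there gives $\mu_0=(1-a)/p$.

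For $t=1$ the first term of (3.16) has norm one, so the coefficient of $e_0$ must tend to zero. Its main part has order $\tau^{1-p}$. Hence $p<1$, which settles the residual.

For $a=0$, take $C=\operatorname{diag}(1,t)$. Optimizing over $u_0$ and $v_0$ gives $\|F(C)w\|+\|G(C)w\|\le1$ for every unit vector $w$. Take $w=(\sqrt{1-\epsilon},\sqrt\epsilon)$ and differentiate at $\epsilon=0$ to obtain

$$\frac{F(t)^2}{F(1)}+\frac{G(t)^2}{G(1)}\le1 .$$

As $t\to0$, this becomes $p(p+1)\le1$. □

#### 3.2.1. *Comparison with Results for an Exactly Known Operator*

A customary way to handle a perturbed operator is to regard $(S-T)f^\dagger$ as additional noise in the datum. Inserting its largest possible size into the classical constant gives $R^{1-\theta}\Delta(R)^\theta$, which is strictly larger than (3.2). For $r=\frac12$ and $\delta_1\to0$, it gives $R\sqrt{\delta_2}$ instead of $R\sqrt{\delta_2/2}$.

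The proofs explain the gap. One part of the source, of size $R_1$, lies near the eigenvalue $\tau$, where it is hard to recover. Another part, of size $R_2$, lies at much larger eigenvalues, where it converts the error in the operator into noise. The two parts are orthogonal and must share the radius $R$. The second part also creates a bias, which is why Tikhonov regularization loses the optimal constant for the residual at $r=1$.

For $r<\frac12$ the customary reduction is unavailable, because $f^\dagger$ need not exist. The error in the operator then costs $\delta_2^r$, which is of larger order than the cost $\delta_2^\theta$ of an equal error in the datum.

## 4. Application to Carleman Operators

We return to the setting of Section 2 and use the estimates of $\delta$ proved in [1].

### 4.1. *Deterministic Discretization*

Let $g=Af^\dagger$ be sampled exactly at points $x_i\in X_i$, where the sets $X_i$ partition $X$, and use the weights $\rho_X(X_i)$. Put $c(n)=\max_i\sup_{x\in X_i}\|\gamma_x-\gamma_{x_i}\|$. By [1, Prop. 4.2], (1.1) holds with

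$$M=\kappa\sqrt{\rho_X(X)}\,\|f^\dagger\|,\qquad \delta_2=2\kappa\rho_X(X)c(n),\qquad \delta_1=\|f^\dagger\|\delta_2 .$$

The method (3.3) thus has reconstruction error $O\big(c(n)^{(2r-1)/(2r+1)}\big)$ for every $r>\frac12$. The same holds for Tikhonov regularization if $r\le\frac32$. The exponent supplied by (1.3) is $(2r-1)/(2r+2)$.

### 4.2. *Stochastic Discretization*

Let $n$ examples be drawn independently, with outputs in $[-M,M]$ and weights $1/n$, and let $g$ be the regression function. We allow up to $j$ examples to be replaced afterwards by arbitrary points of $X\times[-M,M]$.

**Corollary 4.1.** *Suppose that $Pg=Af^\dagger$ with $\|f^\dagger\|\le R$. For $t>0$, let $\epsilon=\sqrt{8t/n}+2j/n$, and compute $\tau$ from $r=\frac12$ and $\delta=(\kappa M\epsilon,\kappa^2\epsilon)$. With probability at least $1-4e^{-t}$,*

$$\|Af^\tau-Pg\|^2\le\kappa\,\epsilon\max_{R_1^2+R_2^2=R^2}R_1(M+\kappa R_2).$$

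**Proof.** By [1, Prop. 4.3], with the stated probability the original sample satisfies (1.1) with $\delta=\sqrt{8t/n}\,(\kappa M,\kappa^2)$. Each replacement changes $\psi$ by at most $2\kappa M/n$ and $S$ by at most $2\kappa^2/n$. Apply Proposition 3.7. □

Our optimality statements concern the information contained in (1.1) and (1.2). A particular discretization may carry more information. For example, independence of uncorrupted examples can give faster rates [13,14], and we do not improve those. Within the model (1.1), we have not found a closed form for an optimal filter when $r<\frac12$, nor the exact value of $E(\delta)$ at a fixed $\delta$ when $r\ge\frac12$.

## References

[1] E. De Vito, L. Rosasco, and A. Caponnetto. Discretization error analysis for Tikhonov regularization. *Anal. Appl.*, 4(1):81–99, 2006.

[2] M. T. Nair and E. Schock. A discrepancy principle for Tikhonov regularization with approximately specified data. *Ann. Polon. Math.*, 69(3):197–205, 1998.

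[3] M. T. Nair. An iterated version of Lavrent'iev's method for ill-posed equations with approximately specified data. *J. Inverse Ill-Posed Probl.*, 8(2):193–204, 2000.

[4] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 26:153–172, 2007.

[5] F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 23:52–72, 2007.

[6] A. A. Melkman and C. A. Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. *SIAM J. Numer. Anal.*, 16:87–105, 1979.

[7] S. Foucart and C. Liao. Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter? arXiv:2111.02601, 2021.

[8] G. Vainikko. On the optimality of methods for ill-posed problems. *Z. Anal. Anwend.*, 6(4):351–362, 1987.

[9] T. Schröter and U. Tautenhahn. On the optimality of regularization methods for solving linear ill-posed problems. *Z. Anal. Anwend.*, 13(4):697–710, 1994.

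[10] V. P. Tanana. On optimal methods for solving ill-posed problems with an approximately specified operator and error estimates for the methods. *USSR Comput. Math. Math. Phys.*, 17(2):1–9, 1977.

[11] V. P. Tanana and A. B. Bredikhina. On the optimality of a generalization of M. M. Lavrent'ev's method in the solution of equations with an error in the operator. *Trudy Inst. Mat. i Mekh. UrO RAN*, 19(1):258–263, 2013.

[12] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[13] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

[14] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.*, 21(205):1–38, 2020.
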